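# Sharp Depth Limits for Stable Lipschitz Transformers in Numerical Linear Algebra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transformers can express matrix products and the conjugate gradient (CG) method with prompts of size $O(n^2)$, and trained transformers have been observed to converge faster than CG. We determine what $L$ layers can achieve when the dimension $n$ is large. We consider transformers of nearly linear width and length, with bounded weights and arbitrary Lipschitz feedforward and attention maps, on runs whose states, attention matrices and output stay bounded in spectral norm. No smoothness, symmetry or masking is assumed. Such a transformer can multiply $3^L$ matrices, but its output is almost uncorrelated with a product of $3^L+1$ random rotations. Its optimal worst-case error for a matrix function is asymptotically that of the best polynomial of degree $3^L$. At linear size, both lower bounds persist if the network is chosen for each input using $o(n^2)$ bits of arbitrary advice. For a single positive definite system, and transformers that also tolerate small unbiased rounding errors, the optimal worst-case error is asymptotically that of $3^L$ CG iterations.

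**Key words.** Transformers, matrix functions, conjugate gradient method, lower bounds

**MSC codes.** 65F10, 65F60, 68Q17, 68T07

## 1. Introduction

A transformer [2] stores its data as the columns, or tokens, of a state matrix $P$. Each layer exchanges information between tokens by attention and then processes every token separately. We write a layer as

$$
\operatorname{Attn}(P)=P+\sum_{i=1}^{h}V^{(i)}P\,\psi^{(i)}\big(P^\top W^{(i)}P\big),\qquad
\operatorname{TF}(P)=\phi\big(\operatorname{Attn}(P)\big). \tag{1.1}
$$

The *column maps* $\psi^{(i)}$ and $\phi$ act on one column at a time and may depend on its position. In the standard architecture, $\psi^{(i)}$ is a scaled softmax and $\phi$ is the identity plus a ReLU feedforward network (FFN). We call $\psi^{(i)}(P^\top W^{(i)}P)$ an *attention matrix*.

If the column maps are linear, a layer is a cubic polynomial, and $L$ layers have degree $3^L$. With FFNs there is no degree to count, and a token that holds a column of the input can apply almost any function to it. This paper asks whether that freedom yields faster algorithms for linear algebra.

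### 1.1. Numerical Linear Algebra with Few Layers

In [1], Ma, Gao and Ng introduced NLAFormer, which expresses the basic matrix operations in one or two layers on prompts of size $O(n^2)$. They assembled these operations into one CG iteration per layer. Their trained networks needed fewer iterations than CG, which raises the question of how large the gain can be.

Newton's iteration for the inverse has been implemented by transformers in [3, 4, 5]. In [6], Vladymyrov et al. showed that $O(\log\kappa+\log\log(1/\epsilon))$ linear attention layers solve least squares problems of condition number $\kappa$ to accuracy $\epsilon$. Lutz et al. [7] found experimentally that trained solvers behave like spectral filters.

Less is known about lower bounds. In [8], Gatmiry et al. proved an $\Omega(\log\kappa)$ bound for linear or ReLU attention without FFNs, which is the closest earlier result. Roy and Karmakar [9] bounded the depth that linear attention blocks need to execute a polynomial update exactly. With general FFNs, the depth bounds of [10] are conditional. Those of [11] require a causal mask and a width far below the number of tokens. The optimality of CG among matrix–vector algorithms [12, 13, 14] does not apply, because a transformer reads the whole matrix.

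### 1.2. Our Contributions

We prove that the count $3^L$ survives arbitrary Lipschitz column maps. The assumptions are those of Definition 2.1: nearly linear size, bounded weights and Lipschitz constants, and bounded spectral norms during the run. In high dimension we obtain the following.

- The output of $L$ layers has vanishing correlation with a product of $3^L+1$ random rotations, while $3^L$ matrices can be multiplied (Theorem 2.2).
- For every continuous $f$, the optimal worst-case error for $f(A)$ tends to the best polynomial approximation error of degree $3^L$ (Theorem 2.2).
- These lower bounds allow subquadratic advice about the input, hard attention, and a few very large singular values (Corollary 2.9).
- For one right-hand side and transformers that tolerate unbiased rounding, $L$ layers are worth $3^L$ CG iterations in the worst case (Theorem 3.1).

The error terms are explicit, and the upper and lower bounds meet for depths up to a constant times $(\log n)^{1/3}$.

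The proof replaces the degree by a second derivative that tests whether two distant factors are joined by the correct intermediate product. A single token cannot create such a link. This step is a coordinate-free relative of the Hong–Kung bound [16], and it was suggested by the quantum Finner inequality [17]. A matrix product can only join two shorter links. This step uses integration by parts on the orthogonal group, as in the Schwinger–Dyson equations [18]. A related linearization, for the eigenvalue distribution after one entrywise nonlinearity, appears in [15].

Section 2 treats products and matrix functions, Section 3 treats linear systems, and Section 4 discusses the limits of the results.

### 1.3. Notations

The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_2$ is the operator norm. Both also apply to linear maps between spaces of matrices. Bilinear maps, including second derivatives, are regarded as linear maps on a tensor product. For matrices with at most $w$ rows and columns, the multiplication map $\mu(Y\otimes Y')=YY'$ satisfies

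$$\|\mu\|_2\le w^{1/2},\qquad \|\mu\|\le w^{3/2}. \tag{1.2}$$

We write $E_{ab}=e_ae_b^\top$, and $T_k$ is the Chebyshev polynomial. The error of best uniform approximation to $f$ on $[-1,1]$ by polynomials of degree at most $D$ is $\mathcal E_D(f)$. The letter $C$ denotes absolute constants that may change from line to line.

## 2. Learning Matrix Products and Matrix Functions

**Definition 2.1.** Let $K\ge2$ and $w\ge n$. A *$(K,w)$-transformer* consists of an affine prompt map, layers of the form (1.1), and an affine readout, subject to the following conditions.

1. The states have at most $w$ rows and columns, and each layer has at most $K$ heads.
2. The matrices $V^{(i)},W^{(i)}$ and the linear parts of the prompt and readout have operator norm at most $K$.
3. Every column map is $K$-Lipschitz on its domain, which may be any set.

A run is *stable* if the column maps are evaluated in their domains, and the states, the attention matrices and the output have spectral norm at most $K$.

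Stability plays the role of a bounded growth factor in Gaussian elimination. A residual ReLU network with weights $W_1,W_2$ has Lipschitz constant at most $1+\|W_1\|_2\|W_2\|_2$, whatever its hidden size. With $N$ tokens, the map $z\mapsto g\operatorname{softmax}(cz)$ has Lipschitz constant at most $gc\,e^{2R}/N$ on the set $\|cz\|_\infty\le R$. Thus the large gain $gc\approx N$ that is used to multiply matrices is allowed. A head together with a second head that cancels its constant part, as in [1], is counted as one head. Table 1 summarizes the results.

| Task | NLAFormer construction [1] | Optimum with $L$ layers |
|---|---|---|
| Matrix product | $AB$ in two layers | $3^L$ factors |
| $f(A)$ | not treated | error $\mathcal E_{3^L}(f)$ |
| $Ax=b$ | one CG iteration per layer | error of $3^L$ CG iterations |

*Table 1. Worst-case performance as $n\to\infty$, under the hypotheses of Theorems 2.2 and 3.1.*

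**Theorem 2.2.** Let $L\ge1$, $B\ge1$, $k=3^L+1$, and

$$\varepsilon=K^{CL^2}\Big(\frac wn\Big)^2\Big(n^{-1/8}+\frac{\sqrt B}{n}\Big). \tag{2.1}$$

(i) Let the inputs $X_1,\dots,X_k$ be independent Haar matrices in $SO(n)$. The output $F$ of every $L$-layer $(K,w)$-transformer satisfies

$$\Pr\Big[\text{the run is stable and }\tfrac1n\langle F,X_1\cdots X_k\rangle\ge\varepsilon\Big]\le e^{-B}.$$

(ii) Let $f:[-1,1]\to[-1,1]$ be continuous. There is a random symmetric $n\times n$ matrix $A$ with $\|A\|_2\le1$, whose law depends only on $f,L,n$, on which the output $F$ of every $L$-layer $(K,w)$-transformer satisfies

$$\Pr\Big[\text{the run is stable and }\|F-f(A)\|_2\le\mathcal E_{3^L}(f)-\varepsilon\Big]\le e^{-B}.$$

(iii) Conversely, let $K=C3^L$, $w=Kn$ and $\eta>0$. One $L$-layer softmax $(K,w)$-transformer computes every product of $3^L$ matrices of spectral norm at most $1$ with spectral error at most $\eta$. Another computes $f(A)$ with spectral error at most $\mathcal E_{3^L}(f)+\eta$ for every symmetric $A$ with $\|A\|_2\le1$. All these runs are stable.

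We first establish several lemmas. The first one limits how much of a matrix product can be formed inside one token.

**Lemma 2.3.** Let $\Phi:\mathbb R^p\otimes\mathbb R^p\to\mathbb R^q$ satisfy $\|\Phi\|_2\le1$ and $\|\Phi(\cdot\otimes v)\|\le\|v\|$ for all $v$. Let $U:\mathbb R^m\otimes\mathbb R^m\to\mathbb R^p$ satisfy $\|U\|_2\le1$, and let $V\in\mathbb R^{p\times m}$. Then

$$\sum_{x=1}^m\Big\|\sum_{y=1}^m\Phi\big(U(e_x\otimes e_y)\otimes Ve_y\big)\Big\|^2\le4\sqrt p\,\|V\|^2 .$$

*Proof.* Take a singular value decomposition $V=\sum_t s_tv_ty_t^\top$ with $s_1\ge s_2\ge\cdots$. Put $U_t=U(\cdot\otimes y_t)$ and $\Phi_t=\Phi(\cdot\otimes v_t)$. The left side equals $\|\sum_ts_t\Phi_tU_t\|^2$. We have $\|\Phi_t\|\le1$, $\|U_t\|_2\le1$ and $\sum_t\|U_t\|^2\le\|U\|^2\le p$. With $r=\lfloor\sqrt p\rfloor$,

$$\Big\|\sum_{t\le r}s_t\Phi_tU_t\Big\|\le\sum_{t\le r}s_t\le p^{1/4}\|V\|.$$

Since $\|\Phi\|_2\le1$ and the $v_t$ are orthonormal,

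$$\Big\|\sum_{t>r}s_t\Phi_tU_t\Big\|^2\le\sum_x\Big\|\sum_{t>r}s_tU_te_x\otimes v_t\Big\|^2\le s_{r+1}^2\,p\le\sqrt p\,\|V\|^2 .$$

The triangle inequality finishes the proof. ∎

For a function of $X\in SO(m)$, let $\partial_{ab}$ be the derivative along the tangent vector $E_{ab}-XE_{ba}X$. The linear map sending $E_{ab}$ to this vector has operator norm at most $2$.

**Lemma 2.4.** Let $X$ be Haar in $SO(m)$, and let $t_{ab}$, $1\le a,b\le m$, be smooth functions of $X$ with values in a Euclidean space. Then $R=\sum_{a,b}\big((m-1)X_{ab}t_{ab}-\partial_{ab}t_{ab}\big)$ satisfies

$$\mathbb ER=0,\qquad \mathbb E\|R\|^2\le C\,\mathbb E\Big[m\sum_{a,b}\|t_{ab}\|^2+\sum_{a,b,c,d}\|\partial_{cd}t_{ab}\|^2\Big].$$

*Proof.* It suffices to treat scalar functions, so that $t=(t_{ab})$ is a matrix. For a pair $\pi=(a,b)$, put $\xi_\pi=E_{ab}-E_{ba}$, and let $\nabla_\pi$ be the derivative along $\xi_\pi X$. These operators are skew-adjoint for the Haar measure, and $\partial_{ac}=\sum_bX_{bc}\nabla_{ab}$.

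Put $S=tX^\top$. Since $\sum_b\nabla_{ab}X_{bc}=-(m-1)X_{ac}$, we have $R=-\sum_\pi\nabla_\pi S_\pi$. Hence $\mathbb ER=0$. Two integrations by parts give

$$\mathbb ER^2=\sum_{\pi,\pi'}\mathbb E\big[\nabla_{\pi'}S_\pi\,\nabla_\pi S_{\pi'}-S_\pi[\nabla_\pi,\nabla_{\pi'}]S_{\pi'}\big].$$

Each commutator is $0$ or $\pm\nabla_{\pi''}$. For fixed $\pi$ it is nonzero for at most $4m$ pairs $\pi'$, and each $(\pi',\pi'')$ arises from at most two pairs $\pi$. By the Cauchy–Schwarz inequality,

$$\mathbb ER^2\le C\,\mathbb E\Big[m\|S\|^2+\sum_\pi\|\nabla_\pi S\|^2\Big].$$

Now use $\|S\|=\|t\|$ and $\nabla_\pi S=(\nabla_\pi t)X^\top-S\xi_\pi$, together with $\sum_\pi\xi_\pi\xi_\pi^\top=2(m-1)I$ and $\sum_\pi\|\nabla_\pi t\|^2=\sum_{c,d}\|\partial_{cd}t\|^2$. ∎

It is convenient to forget the layer structure. A *$(K,w)$-program* is a list of matrices, called wires, with at most $w$ rows and columns. The first is the input $X=[X_1,\dots,X_k]\in\mathbb R^{m\times km}$, and the last is the output $F\in\mathbb R^{m\times m}$. Each wire after the first is obtained from earlier ones by one of three gates:

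- an affine gate $Y=Y_0+\sum_a\mathcal L_a(Y_a)$, with $Y_0$ constant and $\sum_a\|\mathcal L_a\|_2\le K$;
- a product gate $Y=Y_1Y_2$;
- a column gate, which applies to each column its own globally defined $K$-Lipschitz map.

The input has *degree* $1$. A product gate adds the degrees of its operands, and the other gates take their maximum. The *depth* is the length of the longest chain of gates. A run is *stable* if the output and all operands of products have spectral norm at most $K$. We write $\nu=w/m$.

By Kirszbraun's theorem, column maps extend to the whole space with the same Lipschitz constant. Hence an $L$-layer $(K,w)$-transformer with input $X$ and $km\le w$ is a $(K^2,w)$-program of depth at most $6L+2$ and degree at most $3^L$. Its stable runs are stable runs of the program.

We next make programs smooth. Fix $0<\delta\le1$ and put $\sigma=\delta/\sqrt w$. For a column map $\varphi$, let $\tilde\varphi(p)=\mathbb E\varphi(p+\sigma g)$ with $g$ standard Gaussian. Fix an odd $\chi_1\in C_c^\infty(\mathbb R)$ with $|\chi_1|\le3$ and $\chi_1(t)=t$ on $[-2,2]$. The *clip* $\chi(Y)$ applies $\chi(t)=K\chi_1(t/K)$ to the singular values of $Y$. Let $d(Y)$ be the Frobenius distance from $Y$ to the set $\{\|\cdot\|_2\le K\}$.

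**Lemma 2.5.** (i) The map $\tilde\varphi$ is smooth, $K$-Lipschitz, and everywhere within $K\delta$ of $\varphi$. Moreover, $\|D^2\tilde\varphi\|_2\le K/\sigma$ and $\|D^2\tilde\varphi(\cdot\otimes v)\|\le K\|v\|/\sigma$.

(ii) The clip is smooth, $\|\chi(Y)\|_2\le3K$, and $\chi(Y)=Y$ if $\|Y\|_2\le2K$. Moreover,

$$\|D\chi\|_2\le C,\qquad\|D^2\chi\|_2\le C\sqrt w,\qquad\|D^2\chi(Y)\|\le Cw\,d(Y).$$

*Proof.* In each part the first sentence is standard. For (i), we have

$$D^2\tilde\varphi(p)(e_a\otimes v)=\sigma^{-1}\mathbb E\big[g_aD\varphi(p+\sigma g)v\big].$$

Bessel's inequality gives $\sum_a\|\mathbb Eg_aH\|^2\le\mathbb E\|H\|^2$ for every random vector $H$. Taking $H=D\varphi^\top y$ bounds the adjoint of $D^2\tilde\varphi$ at $y$. Taking $H=D\varphi\,v$ gives the other bound.

For (ii), $\chi(Y)$ is the off-diagonal block of $\int\hat\chi(t)e^{itS}dt$, where $S=\begin{bmatrix}0&Y\\Y^\top&0\end{bmatrix}$. We have $\int|t|^s|\hat\chi(t)|dt\le C$ for $s=1,2,3$. By Duhamel's formula, $S\mapsto e^{itS}$ is $|t|$-Lipschitz. Its second derivative is $-t^2$ times an average of maps

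$$H\otimes H'\mapsto U_1HU_2H'U_3,\qquad U_a=e^{it_aS},\quad|t_a|\le|t|,$$

and of the same maps with $H,H'$ exchanged. By (1.2), each has operator norm at most $\sqrt{2w}$. This proves the first two bounds.

For arbitrary matrices $U_a$, the displayed map has Frobenius norm $\|U_1\|\|U_2\|\|U_3\|$. Changing one factor at a time shows that $\|D^2\chi(Y)-D^2\chi(Y')\|\le Cw\|Y-Y'\|$. Finally, $D^2\chi(Y')=0$ when $\|Y'\|_2\le K$. ∎

The *regularized program* replaces every $\varphi$ by $\tilde\varphi$, and clips the output and both operands of every product. A clip keeps the degree unchanged. Wherever it is evaluated, each gate now has first derivative of operator norm at most $CK$, and second derivative of operator norm at most $CK/\sigma$. For a column gate this holds because its second derivative is an orthogonal projection followed by a direct sum over the columns. If the original depth is at most $\Delta$, the chain rule gives, for every regularized wire,

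$$\|DY\|_2\le M,\qquad\|D^2Y\|_2\le M/\sigma,\qquad M=K^{C\Delta}. \tag{2.2}$$

The next lemma is the main step. From here on, $X_1,\dots,X_k$ are independent Haar matrices in $SO(m)$, with $m\ge3$.

**Lemma 2.6.** Consider a $(K,w)$-program of depth at most $\Delta$ whose output has degree less than $k$. Let $\tilde F$ be the regularized output, and put $\operatorname{cor}_z=\mathbb E\langle\tilde Fe_z,X_1\cdots X_ke_z\rangle$. Then

$$\Big|\frac1m\sum_z\operatorname{cor}_z\Big|\le K^{C\Delta^2}\Big(\frac{\nu^2}{\delta m^{1/4}}+\nu\theta_1\Big),\qquad
\max_z|\operatorname{cor}_z|\le K^{C\Delta^2}\Big(\frac{\nu^2}{\delta m^{1/4}}+\nu\theta_2\Big).$$

Here $\theta_1^2=\max_Y\mathbb E\,d(Y)^2/m$ and $\theta_2^2=\max_Y\Pr[d(Y)>0]$, where $Y$ ranges over the regularized wires that enter a clip.

*Proof.* Let $\partial^j_{ab}$ denote $\partial_{ab}$ acting on $X_j$. For $i<j$, put $U^{ij}=X_{i+1}\cdots X_{j-1}$. For a regularized wire $Y$, define the *link*

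$$\Gamma^{ij}_{xz}Y=\frac1m\sum_{y,y'}U^{ij}_{yy'}\,\partial^i_{xy}\partial^j_{y'z}Y .$$

For a random array $Z=(Z_{xz})$ of matrices, let $[Z]^2$ be the average over $z$ of $m^{-1}\sum_x\mathbb E\|Z_{xz}\|^2$ when proving the first inequality. When proving the second, let it be the maximum over $z$. Let $\theta$ be $\theta_1$ or $\theta_2$ accordingly. Put

$$\omega(Y)=\max_{j-i\ge\deg Y}[\Gamma^{ij}Y],\qquad \zeta=\nu^2\delta^{-1}m^{-1/4}+\nu\theta,$$

where an empty maximum is $0$. The input has $\omega(X)=0$. We claim that every gate with arguments $Y_a$ satisfies

$$\omega(Y)\le CM\max_a\omega(Y_a)+CKM^2\zeta. \tag{2.3}$$

This is clear for affine gates. For the other gates, fix $j-i\ge\deg Y$.

*Column gates and clips.* If $Y=G(Y_1)$, the chain rule gives

$$\Gamma^{ij}_{xz}Y=DG\,\Gamma^{ij}_{xz}Y_1+Z_{xz},\qquad Z_{xz}=\frac1m\sum_yD^2G(\alpha_{xy}\otimes\beta_{yz}),$$

where $\alpha_{xy}=\partial^i_{xy}Y_1$ and $\beta_{yz}=\sum_{y'}U^{ij}_{yy'}\partial^j_{y'z}Y_1$. The first term contributes at most $CK\omega(Y_1)$. By (2.2), the linear maps $E_{xy}\mapsto\alpha_{xy}$ and $E_{yz}\mapsto\beta_{yz}$ have operator norm at most $2M$.

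For a column gate, fix $z$ and apply Lemma 2.3 in each column, with the scaling given by Lemma 2.5(i). Sum over the columns and use $\sum_y\|\beta_{yz}\|^2\le4M^2m$. This gives

$$[Z]\le\frac{8KM^2w^{1/4}}{\sigma m}=8KM^2\nu^{3/4}\delta^{-1}m^{-1/4}.$$

For a clip, note that the tensors $m^{-1/2}\sum_yE_{xy}\otimes E_{yz}$, indexed by $(x,z)$, are orthonormal. Lemma 2.5(ii) therefore gives

$$\sum_{x,z}\|Z_{xz}\|^2\le\frac{CM^4w^2d(Y_1)^2}{m},\qquad\|Z_{xz}\|\le CM^2\sqrt\nu\;\mathbf 1_{\{d(Y_1)>0\}} .$$

So $[Z]\le CM^2\nu\theta$ in both cases.

*Product gates.* Let $Y=Y_1Y_2$, where $\|Y_1\|_2,\|Y_2\|_2\le3K$. The terms in which both derivatives fall on the same operand contribute at most $3K(\omega(Y_1)+\omega(Y_2))$. There are two cross terms. We treat

$$Z_{xz}=\frac1m\sum_{y,y'}U^{ij}_{yy'}(\partial^i_{xy}Y_1)(\partial^j_{y'z}Y_2);$$

the other is handled in the same way with the operands exchanged.

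Put $l=i+\deg Y_1$. Then $i<l<j$ and $j-l\ge\deg Y_2$. Now set

$$\alpha_{xa}=\sum_yU^{il}_{ya}\,\partial^i_{xy}Y_1,\qquad\beta_{bz}=\sum_{y'}U^{lj}_{by'}\,\partial^j_{y'z}Y_2 .$$

Since $U^{ij}=U^{il}X_lU^{lj}$, we have $Z_{xz}=m^{-1}\sum_{a,b}(X_l)_{ab}\alpha_{xa}\beta_{bz}$. Apply Lemma 2.4 in the variable $X_l$ to $t_{ab}=\alpha_{xa}\beta_{bz}$, and call the remainder $R_{xz}$. As $U^{il}$ and $U^{lj}$ do not involve $X_l$,

$$(m-1)Z_{xz}=\sum_b(\Gamma^{il}_{xb}Y_1)\beta_{bz}+\sum_a\alpha_{xa}(\Gamma^{lj}_{az}Y_2)+\frac{R_{xz}}m. \tag{2.4}$$

We have $\sum_b\|\beta_{bz}\|^2\le4M^2m$ and $\sum_{x,a}\|\alpha_{xa}\|^2\le4M^2m^2$. By the Cauchy–Schwarz inequality and the choice of $l$, the two sums in (2.4) contribute at most $4M\omega(Y_1)$ and $4M\omega(Y_2)$ to $[Z]$.

For fixed $z$, the array $(\alpha_{xa}\beta_{bz})$ represents $\mu$ composed with a tensor product of two maps of operator norm at most $2M$. The array $(\partial^l_{cd}(\alpha_{xa}\beta_{bz}))$ is a sum of two such compositions, in each of which one bound $2M$ is replaced by $4M/\sigma$. By (1.2) and Lemma 2.4,

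$$\sum_x\mathbb E\|R_{xz}\|^2\le CM^4w^3(m+\sigma^{-2})\le CM^4w^4\delta^{-2}.$$

The remainder therefore contributes at most $CM^2\nu^2\delta^{-1}m^{-1/2}$ to $[Z]$. This proves (2.3).

*Conclusion.* The regularized program has depth at most $2\Delta+1$, so (2.3) gives $\omega(\tilde F)\le K^{C\Delta^2}\zeta$. The identity $\mathbb ER=0$ in Lemma 2.4 says that $\mathbb E\,\partial^j_{ab}H=(m-1)\mathbb E[(X_j)_{ab}H]$ for every smooth $H$. Using it for $j=1$ and $j=k$, we get

$$\frac1m\sum_x\mathbb E\big\langle\Gamma^{1k}_{xz}\tilde F,E_{xz}\big\rangle=\Big(\frac{m-1}m\Big)^2\operatorname{cor}_z .$$

Since $k-1\ge\deg\tilde F$, the Cauchy–Schwarz inequality bounds the quantity in the statement by $4\omega(\tilde F)$. ∎

We now return to the original program. We use concentration of measure [20, Theorem 5.17]: there is an absolute $c_0>0$ such that every function $H$ on $SO(m)^k$ that is $1$-Lipschitz in the Frobenius norm satisfies $\Pr[H\ge\mathbb EH+t]\le e^{-c_0mt^2}$ for $t\ge0$.

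**Lemma 2.7.** Let a $(K,w)$-program have depth at most $\Delta$ and output degree less than $k$, where $k\le2^\Delta$. For $B\ge1$ and $\varepsilon'=K^{C\Delta^2}\nu^2(m^{-1/8}+\sqrt B/m)$,

$$\Pr\Big[\text{the run is stable and }\tfrac1m\langle F,X_1\cdots X_k\rangle\ge\varepsilon'\Big]\le e^{-B}.$$

*Proof.* The event is a closed set $\mathcal G$. Suppose that $\Pr(\mathcal G)>e^{-B}$, and let $H(X)$ be the distance from $X$ to $\mathcal G$. Concentration gives $(\mathbb EH)^2\le B/(c_0m)$ and $\operatorname{Var}H\le C/m$. Hence $\mathbb EH^2\le CB/m$.

Let $X^*\in\mathcal G$ be nearest to $X$. Compare each regularized wire $\tilde Y(X)$ with the original wire $Y(X^*)$. The clips do not change the run at $X^*$, and smoothing changes a column gate by at most $K\delta\sqrt w$. Each gate amplifies earlier differences by at most $CK$. Thus

$$\|\tilde Y(X)-Y(X^*)\|\le K^{C\Delta}\big(H(X)+\delta\sqrt w\big).$$

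It follows that $\theta_1\le K^{C\Delta}(\sqrt B/m+\delta\sqrt\nu)$. The products of the factors of $X$ and of $X^*$ differ by at most $\sqrt k\,H(X)$, so we also have

$$\frac1m\sum_z\operatorname{cor}_z\ge\varepsilon'-K^{C\Delta}\big(\sqrt B/m+\delta\sqrt\nu\big).$$

With $\delta=m^{-1/8}$, this contradicts Lemma 2.6 once the constant in $\varepsilon'$ is large enough. ∎

The last lemma is a classical fact about Jacobi matrices.

**Lemma 2.8.** Let $\lambda_0<\dots<\lambda_k$. There are positive weights $q_j$ with sum $1$ and a symmetric tridiagonal matrix $J$, indexed by $0,\dots,k$ and with eigenvalues $\lambda_j$, such that for every function $f$,

$$f(J)_{00}=f(J)_{kk}=\sum_jq_jf(\lambda_j),\qquad f(J)_{0k}=\sum_j(-1)^jq_jf(\lambda_j).$$

The last sum vanishes for polynomials of degree less than $k$.

*Proof.* Take $q_j$ proportional to $\prod_{l\ne j}|\lambda_j-\lambda_l|^{-1}$. The last sum is then a multiple of the divided difference of order $k$. Hence the orthonormal polynomials $p_0=1,\dots,p_k$ for these weights can be signed so that $p_k(\lambda_j)=(-1)^j$. Let $J$ represent multiplication by $\lambda$ in this basis. ∎

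For nodes in $[-1,1]$, put $m=\lfloor n/(k+1)\rfloor$ and define

$$A=Q^\top(J\otimes I_m)Q\ \oplus\ \lambda_0I_{n-(k+1)m},\qquad Q=\operatorname{diag}(I,\,X_1,\,X_1X_2,\,\dots,\,X_1\cdots X_k). \tag{2.5}$$

This matrix is block tridiagonal. Its diagonal blocks are constant, and its block $(j-1,j)$ is $J_{j-1,j}X_j$. So $A$ is an affine function of $X$ whose linear part has operator norm at most $\sqrt2$. The block $(0,k)$ of $f(A)$ is $f(J)_{0k}X_1\cdots X_k$.

*Proof of Theorem 2.2.* Parts (i) and (ii) are trivial if $n<3(k+1)$, because then $\varepsilon>K$. Assume otherwise. Powers of $k$ are absorbed by $K^{CL^2}$.

For (i), apply Lemma 2.7 with $m=n$ to the transformer, regarded as a $(K^2,kw)$-program.

For (ii), let $p$ be the best polynomial of degree at most $3^L=k-1$. By the equioscillation theorem, there are nodes $\lambda_0<\dots<\lambda_k$ and a sign $s$ with $(f-p)(\lambda_j)=s(-1)^j\mathcal E_{3^L}(f)$. Lemma 2.8 gives $f(J)_{0k}=s\,\mathcal E_{3^L}(f)$. Take $A$ from (2.5). If $\|F-f(A)\|_2\le\mathcal E_{3^L}(f)-\varepsilon$, the block $F_{0k}$ satisfies

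$$\tfrac1m\langle sF_{0k},X_1\cdots X_k\rangle\ge\varepsilon .$$

Apply Lemma 2.7 to the program $X\mapsto sF_{0k}$.

For (iii), use $N=2n$ tokens and states $P=ZG$, where $G=[I,-I]/\sqrt2$ and $Z$ is a stack of blocks. Take $\phi$ to be the identity and

$$\psi(z)=\frac Nc\Big(\operatorname{softmax}(cz)-\frac1N\mathbf 1\Big),\qquad\|z\|\le K. \tag{2.6}$$

As $c\to0$, this map and its derivative converge uniformly to those of $z\mapsto(I-\mathbf 1\mathbf 1^\top/N)z$. We have $G\mathbf 1=0$ and $GG^\top=I$. So in the limit one head adds $Z_1Z_2^\top Z_3$ to a chosen block, where $Z_1,Z_2,Z_3$ are chosen linear combinations of blocks.

For products, let the prompt contain the factors and their transposes. Each layer writes the products of consecutive triples, and their transposes, into fresh blocks.

For matrix functions, start from the blocks $I$ and $A$. Suppose that $T_0(A),\dots,T_r(A)$ are stored. One layer produces $T_{r+1}(A),\dots,T_{3r}(A)$, with at most three heads each, because for $1\le a\le r$,

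$$T_{r+a}=2T_rT_a-T_{r-a},\qquad T_{2r+a}=4T_r^2T_a-2T_rT_{r-a}-T_a .$$

The readout forms $p(A)$. Since $|p|\le2$ on $[-1,1]$, its Chebyshev coefficients have Euclidean norm at most $3$.

Both constructions use at most $C3^L$ blocks and heads, and every block has spectral norm at most $1$ in the limit. Taking $c$ small enough gives stable runs and accuracy $\eta$. ∎

The failure probability in Theorem 2.2 is small enough to permit union bounds over very large families of networks.

**Corollary 2.9.** Parts (i) and (ii) of Theorem 2.2 remain true, with a larger $C$, under either of the following changes.

(a) The transformer is selected from a fixed family of $2^B$ transformers by an arbitrary function of the input.

(b) In a stable run, each state and attention matrix may have up to $r$ singular values in $(K,w^K]$, and $\sqrt B$ in (2.1) is replaced by $\sqrt{B+rw\log w}$.

*Proof.* For (a), apply the theorem with $2B$ in place of $B$ and take a union bound.

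For (b), write the operands of each product gate as $Y_a=Y_a^0+R_a$, with $\|Y_a^0\|_2\le K^2$ and $\operatorname{rank}R_a\le r$. Then $R_3=Y_1Y_2-Y_1^0Y_2^0$ has rank at most $2r$. Replace the gate by $(Y_1-R_1')(Y_2-R_2')+R_3'$. Here $R_a'$ is a constant within $K^{-CL}/w$ of $R_a$, obtained by rounding a low-rank factorization to a fixed grid.

The new run stays within $1/w$ of the old one, so it is stable with constant $K^2+1$. The degree is unchanged and the depth at most triples. At most $\exp(K^{CL}rw\log w)$ programs arise in this way. Apply Lemma 2.7 with $B+K^{CL}rw\log w$ in place of $B$, and take a union bound. ∎

For fixed $K,L$ and $w=O(n)$, part (a) allows $B=o(n^2)$. The advice may describe step sizes, a sparse preconditioner, or weights proposed by another network, however expensive they are to compute. It also covers hard attention, since all selected positions together take at most $KLw\log_2w$ bits. Part (b) allows $r=o(n/\log n)$. This covers the large low-rank components created by broadcasting a token or by an uncentered softmax.

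## 3. Learning to Outperform the Conjugate Gradient Algorithm

Let $\kappa>1$, let $A$ be symmetric with spectrum in $[1/\kappa,1]$, and let $\|b\|=1$. Put $x_*=A^{-1}b$, $\|x\|_A^2=x^\top Ax$, and

$$\rho_k=\frac1{T_k\big(\frac{\kappa+1}{\kappa-1}\big)},\qquad r_k(\lambda)=\rho_k\,T_k\Big(\frac{\kappa+1-2\kappa\lambda}{\kappa-1}\Big).$$

For $k<n$, the worst-case relative $A$-norm error of $k$ CG iterations started at zero is $\rho_k$ [21].

The output now has only $n$ entries, so the Frobenius norm comparison in Lemma 2.7 is too coarse. We instead require the solver to tolerate unbiased errors, in the spirit of probabilistic rounding error analysis [22].

A *rounded run of level $u$* replaces each evaluation $\varphi(p)$ of a column map by $\varphi(p+e)+e'$. The errors are drawn in sequence. Conditionally on all earlier draws, which may include auxiliary random variables, each error is a centered Gaussian vector with covariance at most $(u^2/n)I$. A typical entry of a unit vector has size $n^{-1/2}$, so $u$ acts as a unit roundoff.

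A transformer has *accuracy $\epsilon$ at level $u$* if the following holds for every such $A,b$ and every such error process. With probability at least $1-1/n$, the run is stable and the output $x$ satisfies $\|x-x_*\|_A\le\epsilon\|x_*\|_A$.

**Theorem 3.1.** Let $n\ge L\ge1$ and $0<u\le1$.

(i) If an $L$-layer $(K,w)$-transformer has accuracy $\epsilon$ at level $u$, then

$$\epsilon\ge\rho_{3^L}-K^{CL^2}\Big(\frac wn\Big)^2\frac1{u\,n^{1/4}} .$$

(ii) Let $K=C\kappa$ and $w=2n+1$. There is an absolute constant $C_1$ such that, if $u\le K^{-C_1L}$, an $L$-layer $(K,w)$-transformer with one head of the form (2.6) per layer and no FFN has accuracy $\rho_{3^L}+K^{C_1L}u$ at level $u$.

For $u=n^{-1/8}$, $w=O(n)$ and fixed $K,L$, the two bounds differ by $O(n^{-1/8})$. For example, take $\kappa=10^4$ and $\epsilon=10^{-8}$. CG needs 956 iterations in the worst case. In sufficiently high dimension, seven layers suffice and six do not.

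We first show that suitable rounding errors turn a Lipschitz map into its smoothing, exactly in distribution. The argument is a martingale embedding of the kind used in [23].

**Lemma 3.2.** Let $\varphi$ be $K$-Lipschitz on the whole space, and let $\tilde\varphi$ be its Gaussian smoothing at scale $\sigma$. For every $p$, there are $e\sim N(0,\sigma^2I)$ and $e'$ such that

$$\varphi(p+e)+e'=\tilde\varphi(p)+K\sigma g$$

with $g$ standard Gaussian. Conditionally on $e$ and an auxiliary random variable, $e'$ is centered Gaussian with covariance at most $K^2\sigma^2I$.

*Proof.* Let $\xi,\xi'$ be independent standard Brownian motions in the domain and range of $\varphi$, and put $e=\sigma\xi_1$. The Clark–Ocone formula gives

$$\varphi(p+e)=\tilde\varphi(p)+\sigma\int_0^1H_t\,d\xi_t,\qquad H_t=\mathbb E[D\varphi(p+e)\mid\xi_t],\qquad\|H_t\|_2\le K.$$

Put $e'=\sigma\int_0^1(K^2I-H_tH_t^\top)^{1/2}d\xi'_t$. Conditionally on the path $\xi$, this is a centered Gaussian vector with the required covariance bound. The sum of the two stochastic integrals up to time $t$ is a continuous martingale with quadratic covariation $K^2\sigma^2tI$. By Lévy's characterization, it is $K\sigma$ times a standard Brownian motion. ∎

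*Proof of Theorem 3.1.* For (i), put $k=3^L$. We may assume that $n\ge3(k+1)$ and $\epsilon<\rho_k$.

Apply Lemma 2.8 to the extremal points of $r_k$ in $[1/\kappa,1]$, where $r_k(\lambda_j)=(-1)^j\rho_k$. Let $\gamma=\sum_jq_j/\lambda_j\ge1$. Since $(1-r_k(\lambda))/\lambda$ is a polynomial of degree $k-1$,

$$(J^{-1})_{00}=(J^{-1})_{kk}=\gamma,\qquad(J^{-1})_{0k}=\sum_j(-1)^jq_j\frac{r_k(\lambda_j)}{\lambda_j}=\rho_k\gamma .$$

Take $A$ from (2.5), and draw one more Haar matrix $X_{k+1}$. Let $b$ equal $X_{k+1}e_1$ in block $k$ and zero elsewhere. Let $v$ equal $X_1\cdots X_{k+1}e_1$ in block $0$ and zero elsewhere. Then

$$v^\top A^{-1}v=b^\top A^{-1}b=\gamma,\qquad v^\top x_*=\rho_k\gamma .$$

By the Cauchy–Schwarz inequality, an output with relative error at most $\epsilon$ satisfies $|v^\top(x-x_*)|\le\epsilon\gamma$. Hence

$$v^\top x\ge\rho_k-\epsilon. \tag{3.1}$$

The prompt is affine in $X_1,\dots,X_{k+1}$. Regard the transformer as a $(K^2,w)$-program with output $F=x^{(0)}e_1^\top$, where $x^{(0)}$ is block $0$ of $x$. Its degree is less than $k+1$, and $v^\top x=\langle Fe_1,X_1\cdots X_{k+1}e_1\rangle$.

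Put $\delta=u/K$ and $\sigma=\delta/\sqrt w$. Generate the errors by Lemma 3.2, applied to the extended column maps with fresh randomness at each evaluation. This is a rounded run of level $u$. Each resulting vector $g$ is standard Gaussian conditionally on the input and on all earlier evaluations. So the collection of these vectors is independent of the input.

Conditionally on this collection, the rounded run is a run of the program with smoothed column maps shifted by constants. On a stable run the clips do nothing, so the regularized program has the same output. Therefore $\theta_2^2$ is at most the conditional probability that the run is unstable. By Jensen's inequality, $\theta_2$ has mean at most $n^{-1/2}$.

The regularized output always has spectral norm at most $3K^2$, and it satisfies (3.1) with probability at least $1-1/n$. Averaging the second bound of Lemma 2.6 over the vectors $g$ gives

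$$\Big(1-\frac1n\Big)(\rho_k-\epsilon)-\frac{3K^2}n\le K^{CL^2}\Big(\frac{K\nu^2}{u\,m^{1/4}}+\frac\nu{\sqrt n}\Big).$$

Since $n/m\le2(k+1)$, part (i) follows.

For (ii), we use a cubic analogue of the Chebyshev-scaled Newton iteration of Pan and Schreiber [19]. As in the proof of Theorem 2.2(iii), the state is $ZG$. Now $Z$ has the three blocks $A_t$, $x_t^\top$ and $I$. Start from $A_0=sA$ and $x_0=sb$, where $s=2\kappa/(\kappa+1)$. In the limit $c\to0$, one head performs

$$\begin{bmatrix}A_{t+1}\\x_{t+1}^\top\end{bmatrix}=\begin{bmatrix}A_t\\x_t^\top\end{bmatrix}+a_t\begin{bmatrix}A_t\\x_t^\top\end{bmatrix}(I-A_t)^\top(2I-A_t),\qquad a_t=\frac4{4-3\rho_{3^t}^2}\in[1,4].$$

The symmetric matrices $R_t=I-A_t$ satisfy $R_0=r_1(A)$ and

$$R_{t+1}=\frac{4R_t^3-3\rho_{3^t}^2R_t}{4-3\rho_{3^t}^2}.$$

Since $T_{3k}=4T_k^3-3T_k$, induction gives $R_t=r_{3^t}(A)$ and $x_t=(I-R_t)x_*$. So $x_L$ has relative error at most $\rho_{3^L}$. Also $\|A_t\|_2\le2$ and $\|x_t\|\le2\kappa$, and the attention matrices have spectral norm at most $2$.

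A rounded run has four error matrices per layer. For each such matrix $H$ and fixed unit vectors $y,y'$, successive conditioning gives $\mathbb Ee^{t\,y^\top Hy'}\le e^{t^2u^2/(2n)}$. A union bound over $1/4$-nets of the two unit spheres gives $\|H\|_2\le Cu$, except with probability $e^{-3n}$. The total failure probability is at most $4Le^{-3n}\le1/n$.

Choose $c$ so small that (2.6) is $2$-Lipschitz and differs from its limit by at most $u/\sqrt N$ in every column. Near the exact run, a limiting layer is $CK^2$-Lipschitz in the spectral norm. Hence the errors move every state, score matrix and attention matrix by at most $K^{C_1L}u\le1$, and the run remains stable. Since $\|\cdot\|_A\le\|\cdot\|$ and $\|x_*\|_A\ge1$, the claimed accuracy follows. ∎

## 4. Concluding Remarks

For stable Lipschitz transformers of nearly linear size in high dimension, each layer triples the number of matrices that can be multiplied and the degree of polynomial approximation that can be matched. For solvers that tolerate unbiased rounding, it triples the equivalent number of CG iterations. The gain over CG can therefore be exponentially larger than the one observed in [1]. In the worst case, matrix products alone achieve all of it. Lemmas 2.6 and 2.7 concern general programs, so they also apply to other algorithms that alternate matrix products with columnwise nonlinear steps.

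The results have three limitations. First, the dimension must exceed $K^{CL^2}$, so they say nothing about experiments with $n=20$, or about distributions of matrices with special structure. Second, they assume norm bounds. Without such bounds, strong depth lower bounds for unmasked transformers run into open problems in circuit complexity [11]. Third, Theorem 3.1 assumes tolerance to rounding and allows no advice. We do not know whether it holds for Lipschitz transformers in exact arithmetic, or with advice that depends only on $A$.
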